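\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\cmax}{c_{\max}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Expl}{Expl}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

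\title{Near-Optimal Last-Iterate Equilibrium Learning in\\ Symmetric Congestion Games under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the strategies played in an atomic symmetric congestion game with strictly increasing latencies can approach its symmetric mixed Nash equilibrium. Michou, Kontalexi, and Fotakis obtained $O(t^{-2/3})$ squared distance and $O(t^{-1/3})$ exploitability when a player sees the cost and the load of every resource she uses. We let her see only her total cost. With $n$ players and $m$ resources, identical players who know nothing about the latency values then reach the equilibrium \emph{exactly} after $O(nm\log(nm))$ rounds in expectation, and both expected errors decay geometrically. At least $nm$ rounds are necessary. When the total cost is also noisy, a second algorithm attains $\widetilde O(t^{-1/2})$ exploitability and $\widetilde O(t^{-2/3})$ squared distance in all rounds simultaneously, with high probability. Both exponents are optimal.
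\end{abstract}

\section{Introduction}

Congestion games describe players who select sets of resources, such as paths in a network, and whose costs grow with the number of other users. They always have pure equilibria~\citep{rosenthal}, although finding one is PLS-complete~\citep{fabrikant}. In repeated play, a further difficulty is that the players do not know the latencies. A driver learns how long her trip took, but usually learns neither the delay on each road nor the number of cars that caused it.

Most finite-time guarantees under such partial feedback apply to the best round or to an average over rounds. \citet{michou} recently gave a guarantee for every round. For symmetric games with strictly increasing latencies, they show that the symmetric mixed equilibrium has unique resource marginals and minimizes a consensus-regularized potential. Their main theorem (Theorem~4.2) states that stochastic gradient descent on this potential converges almost surely, with expected squared distance $O(t^{-2/3})$ and expected exploitability $O(t^{-1/3})$. Their gradient estimator needs the cost and the load of each selected resource, and the rates are tight for their exploration schedule.

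This leaves two questions: what are the best possible last-iterate rates, and is resource-level feedback needed to attain them?

\paragraph{Contribution and techniques.}
We answer both questions for the same games and the same target equilibrium. Throughout, a player observes one number per round, her total cost.

Suppose first that costs are observed exactly, as in \citet{michou}. Theorem~\ref{thm:exact} shows that play equals the equilibrium from round $t$ onward, except with probability at most
\[
 2^{-(t-4nm\log_2(nm))/(2n)}.
\]
Thus polynomial rates become geometric, and asymptotic convergence becomes convergence in finite time. The bound depends neither on the latencies nor on the number of actions, and the convergence time is optimal up to the logarithm (Proposition~\ref{prop:lower}). The players first break symmetry through the congestion they cause. They then run through a list of pure profiles that reveals the cost function to each of them. Total costs need not identify individual latencies, and serving the players one at a time would take up to $n^2m$ rounds. Theorem~\ref{thm:schedule} reduces this to $O(nm\log(nm))$ for every action set. The reason is that most of the cost function can be learned from profiles in which many players share an action.

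Suppose next that total costs are noisy. Learning then never ends, so all exploration has to be done by profiles that are already near equilibrium. Theorem~\ref{thm:noisy} gives exploitability $\widetilde O(t^{-1/2})$, with a constant polynomial in $n$, $m$, and the inverse of the smallest latency increment. The same algorithm has squared distance $\widetilde O(t^{-2/3})$, with a constant that also depends on the action set. Proposition~\ref{prop:lower} matches both exponents. The algorithm samples only strategies that are close to equilibrium in every game consistent with the data. To prove that it never gets stuck, we construct a path of strategies, each of which can be certified using samples from that strategy alone (Theorem~\ref{thm:path}).

Our players have no identifiers, shared randomness, or message channel. They do signal to one another through their actions, and the guarantees cover the rounds spent doing so.

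\subsection{Related work}

\paragraph{Learning under congestion feedback.}
\citet{cui} prove best-iterate bounds, while \citet{panageas}, \citet{dadi}, and \citet{etesami} control time-averaged exploitability. To our knowledge, the rates of \citet{michou} are the best previous last-iterate rates for the present class of games. We use their characterization of the symmetric equilibrium. The closest precedent for our exact result is due to \citet{fearnley}, who learn the costs of a symmetric congestion game on an acyclic network with $nm$ payoff queries. Their learner is centralized, sees every player's cost, and may query profiles with fewer than $n$ players. None of these is available here, and our action set is arbitrary.

\paragraph{Last-iterate learning with noisy bandit feedback.}
For zero-sum matrix games, \citet{fiegel25} prove a $t^{-1/3}$ lower bound in their uncoupled model, and \citet{fiegel26} obtain $\widetilde O(t^{-1/4})$ with high probability. Our distance lower bound uses the same conflict between converging and exploring. The rate $\widetilde O(t^{-1/2})$ is known for one learner~\citep{liu} and for zero-sum games in which the opponent's actions are observed~\citep{hait,zhang}. Our path combines modified forms of the log-determinant barrier~\citep{foster} and the square-root regularizer~\citep{zimmert}. Sampling uncertain points of a certified set is the principle of safe exploration~\citep{sui}, and we count the samples by a determinant argument as in \citet{russo}.

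\paragraph{Signaling through actions.}
Communication through collisions is an established tool in multiplayer bandits~\citep{boursier}. Our ranking step is the tree-splitting method of \citet{capetanakis}; naming anonymous stations on a beeping channel in $O(n\log n)$ expected time is due to \citet{chlebus}. We claim no novelty for these primitives.

\section{Model and Preliminaries}
\label{sec:model}

\paragraph{Game and marginal representation.}
The game has $n\ge2$ players, a set $\cE$ of $m$ resources, and a common nonempty action set $\cP\subseteq2^{\cE}$. We identify actions with their indicator vectors. A distribution $\pi$ on $\cP$ has marginal $y(\pi)=\sum_p\pi_pp$ in $\cX=\conv\cP$. The latencies form a \emph{table} $c\in[0,\cmax]^{\cE\times[n]}$ with $c_e(\ell+1)-c_e(\ell)\ge\delta>0$. A player using $p$ pays $\sum_{e\in p}c_e(L_e)$, where $L_e$ counts the users of $e$.

\paragraph{Information.}
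All players know $n$ and $\cP$, including the labels of the resources, and start in round $1$. They can therefore break ties by a common deterministic rule. Let $\mathcal F_t$ contain everything determined before the actions of round $t$ are drawn, including private coins. Given $\mathcal F_t$, the players draw actions $p_i^t$ independently, with marginals $x^t=(x_1^t,\dots,x_n^t)$. Player $i$ observes only
\[
 Y_i^t=\sum_{e\in p_i^t}c_e(L_e^t)+\xi_i^t .
\]
Under \emph{exact feedback}, $\xi_i^t=0$, and neither $\delta$ nor $\cmax$ is known. Under \emph{noisy feedback}, $\xi_i^t$ has mean zero and bounded variance given $\mathcal F_t$ and the actions of round $t$. In that case the players know $\delta$, $\cmax$, and the variance bound. We then choose units in which $\cmax\le1/m$ and the variance is at most $1$, so total costs lie in $[0,1]$.

\paragraph{Expected costs and equilibrium quality.}
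Let $g_{i,e}(x)$ be the expected latency of $e$ when player $i$ uses it and her opponents follow $x_{-i}$. The exploitability of $x$ is
\[
 \Expl(x)=\max_i\max_{u\in\cX}\ip{g_i(x)}{x_i-u}.
\]
For $\theta\in\bbR^{\cE\times[n]}$ and $y\in\cX$, put
\[
 g_e^\theta(y)=\Exp\bigl[\theta_e(1+\operatorname{Bin}(n-1,y_e))\bigr],
 \qquad \gap_\theta(y)=\max_{u\in\cX}\ip{g^\theta(y)}{y-u}.
\]
The vector $g^\theta(y)$ is linear in $\theta$, and $\gap_c(y)=\Expl(y,\dots,y)$.

\paragraph{The symmetric equilibrium.}
We use the following facts from \citet[Propositions~3.1 and~3.2 and their proofs]{michou}. Suppose the increments of the table $\theta$ lie in $[\delta,\Delta]$, and let $\lambda=(n-1)\delta$. Then $g^\theta=\nabla\Psi_\theta$ for a function $\Psi_\theta$ whose Hessian is diagonal with entries in $[\lambda,(n-1)\Delta]$. Its minimizer $y^\theta$ on $\cX$ is the unique point with $\gap_\theta=0$. In particular,
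\begin{equation}
 \lambda\norm{y-y^\theta}^2\le\ip{g^\theta(y)}{y-y^\theta}\le\gap_\theta(y)
 \qquad(y\in\cX).
 \label{eq:monotone}
\end{equation}
Our target is $x^\star=(y^\star,\dots,y^\star)$, where $y^\star=y^c$.

If some action is contained in every other action, then it equals $y^\star$, since latencies are nonnegative. The players recognize this case from $\cP$ and use that action from the start. We assume from now on that
\begin{equation}
 \text{for every $a\in\cP$ there is $b\in\cP$ with $a\not\subseteq b$.}
 \label{eq:nontrivial}
\end{equation}
This implies $m\ge2$.

\section{Spanning Schedules and a Certifiable Path}
\label{sec:structure}

This section contains the structural results behind both algorithms. We first note that a player can always affect the costs of the others. We then construct a short list of pure profiles that reveals the game under exact feedback, and a path of mixed strategies that can be followed under noise.

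\begin{proposition}
\label{prop:signal}
Let $a,b\in\cP$ with $a\not\subseteq b$. If a player $j\ne i$ moves probability $\beta$ from $a$ to $b$, then $\ip{g_i(x)}{a}$ decreases by at least $\beta\delta$.
\end{proposition}
\begin{proof}
Couple the two profiles so that they differ only on an event of probability $\beta$, on which $j$ plays $b$ instead of $a$. On this event, no resource of $a$ gains a user, and each resource of $a\setminus b$ loses one.
\end{proof}

\paragraph{Spanning schedules.}
For a pure profile $\mathbf p=(p_1,\dots,p_n)$, define $\phi(\mathbf p)\in\bbR^{\cE\times[n]}$ by
\[
 \phi(\mathbf p)_{e,\ell}=\indic{e\in p_1,\ L_e(\mathbf p)=\ell}.
\]
Every user of $p_1$ pays $\ip{c}{\phi(\mathbf p)}$. Let $W_k$ be the span of $\phi(\mathbf p)$ over the profiles with $p_1=\dots=p_k$, and let $W_{n+1}=\{0\}$. These spaces decrease with $k$. Learning the cost function means learning $\ip{c}{\cdot}$ on $W_1$, and a generator of $W_k$ can be shown to $k$ players at once. The next lemma bounds what such generators miss.

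\begin{lemma}
\label{lem:codim}
Let $h=1+\lfloor\log_2m\rfloor$. For $1\le k\le n+1$,
\[
 \dim W_1-\dim W_k\le m(k+h-1).
\]
\end{lemma}
\begin{proof}
Since $\dim W_1\le nm$, we may assume $k+h\le n$. Resources that belong to exactly the same actions give identical coordinates of $\phi$, so we keep one from each such class. We discard resources that belong to no action. If a resource belongs to all actions, call it universal and delete its coordinates with $\ell<n$, which vanish. These deletions preserve each $\dim W_k$. It suffices to bound $\dim W_k^\perp$ in the remaining coordinates.

Let $\theta\in W_k^\perp$. For all $p,q_1,\dots,q_{n-k}\in\cP$,
\[
 \sum_{e\in p}\theta_e\Bigl(k+\sum_{j=1}^{n-k}q_{j,e}\Bigr)=0 .
\]
Fix pairs of actions $(u_j,v_j)$ for $j\le h$, and take the alternating sum over the choices $q_j\in\{u_j,v_j\}$. The universal term cancels. With $Df(\ell)=f(\ell+1)-f(\ell)$, we get
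\begin{equation}
 \sum_{\substack{e\in p\\ e\text{ not universal}}}\ \prod_{j=1}^h(u_{j,e}-v_{j,e})\cdot
 D^h\theta_e\Bigl(k+\sum_{j>h}q_{j,e}\Bigr)=0 .
 \label{eq:difference}
\end{equation}

Let $S$ be the set of non-universal resources for which $D^h\theta_e$ is not identically zero on $\{k,\dots,n-h\}$. Suppose $S\ne\varnothing$. We isolate one of its elements by the usual halving argument. Choose $p,b\in\cP$ with $S_1=S\cap(p\setminus b)\ne\varnothing$, and set $(u_1,v_1)=(p,b)$. For $j=2,\dots,h$, proceed as follows. If $|S_{j-1}|=1$, take $(u_j,v_j)=(p,b)$ and $S_j=S_{j-1}$. Otherwise, some action $q$ contains a nonempty proper subset of $S_{j-1}$ and misses the rest. On $S_{j-1}$, the vector $q-b$ is the indicator of $S_{j-1}\cap q$, and $p-q$ is the indicator of $S_{j-1}\setminus q$. Let $S_j$ be the smaller of these two sets, and let $(u_j,v_j)$ be $(q,b)$ or $(p,q)$ accordingly.

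Since $m<2^h$, the set $S_h$ is a singleton $\{e\}$. On $S\cap p$, the product in~\eqref{eq:difference} is the indicator of $e$. Let $\ell$ of the actions $q_{h+1},\dots,q_{n-k}$ equal $p$, and let the others equal $b$. Then~\eqref{eq:difference} gives $D^h\theta_e(k+\ell)=0$ for every $0\le\ell\le n-k-h$, contradicting $e\in S$.

Hence $S$ is empty, and each non-universal $\theta_e$ is determined by its values at $1,\dots,k+h-1$. A universal resource has only one coordinate. Therefore $\dim W_k^\perp\le m(k+h-1)$.
\end{proof}

\begin{theorem}[Spanning schedule]
\label{thm:schedule}
There is a list of at most $nm(3+\log_2(nm))$ pure profiles, depending only on $n$ and $\cP$, with the following property. For every table and every player, her own total costs along the list determine all players' costs at all pure profiles.
\end{theorem}
\begin{proof}
Build a basis of $W_1$ by extending a basis of $W_{k+1}$ with $d_k=\dim W_k-\dim W_{k+1}$ generators of $W_k$, for $k=n,\dots,1$. Consider a generator $\phi(\mathbf p)$ added at step $k$. Divide the players into $\lceil n/k\rceil$ groups of size at most $k$. For each group, list a rearrangement of $\mathbf p$ in which the whole group uses $p_1$. Every player then observes $\ip{c}{\cdot}$ on the entire basis, which by symmetry determines all costs.

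Lemma~\ref{lem:codim} gives $d_1+\dots+d_k\le m(k+h)$. Summation by parts yields
\[
 \sum_{k=1}^n\frac{d_k}{k}\le\frac{m(n+h)}{n}+\sum_{k=1}^{n-1}\frac{m(k+h)}{k(k+1)}
 =m\Bigl(h+\sum_{k=1}^n\frac1k\Bigr)\le m\bigl(2+\log_2(nm)\bigr).
\]
The list has length $\sum_kd_k\lceil n/k\rceil\le nm+n\sum_kd_k/k$, as required.
\end{proof}

\paragraph{A certifiable path.}
For the rest of this section we use the units of the noisy model. Let $\Theta$ be the compact set of tables with entries in $[0,1/m]$ and increments at least $\delta$. For a distribution $\pi$, define
\[
 \Sigma_\pi=\sum_p\pi_ppp^\top,\qquad A_\pi\theta=\Sigma_\pi^{1/2}g^\theta(y(\pi)).
\]
The map $A_\pi$ is linear, and
\begin{equation}
 \norm{A_\pi\theta}^2=\sum_p\pi_p\ip{g^\theta(y(\pi))}{p}^2 .
 \label{eq:seminorm}
\end{equation}
Thus $\norm{A_\pi(\theta-c)}$ measures how far the mean observations under $\theta$ and $c$ differ when everyone plays $\pi$.

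We need two finite constants that depend only on $\cP$. \citet{stewart} proves that, for a matrix $X$ of full column rank, $(X^\top GX)^{-1}X^\top G$ is bounded uniformly over positive diagonal matrices $G$. Take the rows of $X$ to be the actions, written in an orthonormal basis of their span. With $+$ denoting the pseudoinverse, we obtain $\chi$ such that
\begin{equation}
 \norm{\pi_p\Sigma_\pi^+p}\le\chi\qquad\text{for every $p\in\cP$ and every $\pi$ of full support.}
 \label{eq:stewart}
\end{equation}
The error bound of \citet{hoffman} for linear systems gives $H$ such that, for every $\pi$ and $z\in\cX$, some distribution $\pi'$ satisfies
\begin{equation}
 y(\pi')=z,\qquad\|\pi-\pi'\|_1\le H\norm{y(\pi)-z}.
 \label{eq:hoffman}
\end{equation}
Set $N=|\cP|$, $\kappa=\chi^{-2}N^{-4}$, and $C_{\cP}=2(m/\kappa+3)\sqrt{NH}$. We combine our two error measures into
\[
 \cL_\theta(y)=\max\Bigl\{\frac{\gap_\theta(y)}{3m},\ \frac{\lambda\norm{y-y^\theta}^{3/2}}{C_{\cP}}\Bigr\}.
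\]
The constants $N$, $\chi$, and $H$ enter only the second term.

\begin{theorem}[Certifiable path]
\label{thm:path}
For every $c\in\Theta$ there are distributions $(\pi^\mu)_{0<\mu\le1}$ such that $\mu\mapsto y(\pi^\mu)$ is continuous and, for every $\theta\in\Theta$,
\[
 \norm{A_{\pi^\mu}(\theta-c)}\le\mu\quad\Longrightarrow\quad\cL_\theta(y(\pi^\mu))\le\mu .
\]
\end{theorem}
\begin{proof}
Let $\varphi(w)=\max\{2w^{-1/2}-N,0\}$, and define the continuous concave function
\[
 \mathcal R(\pi)=\log\det(\Sigma_\pi+\kappa I)+\sum_p\int_0^{\pi_p}\varphi(w)\,dw .
\]
Let $\pi^\mu$ minimize $\Psi_c(y(\pi))-\mu\mathcal R(\pi)$ over distributions. Strong convexity of $\Psi_c$ forces all minimizers to have the same marginal. If $\mu_j\to\mu$, every limit point of $\pi^{\mu_j}$ is a minimizer for $\mu$. By compactness, $y(\pi^\mu)$ is therefore continuous.

Fix $\mu$, and write $\pi=\pi^\mu$, $y=y(\pi)$, and $\Sigma=\Sigma_\pi$. The distribution $\pi$ has full support, because $\varphi(w)\to\infty$ as $w\to0$ while the other terms have bounded gradients. Stationarity gives $\nu\in\bbR$ such that, for every $p$,
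\begin{equation}
 \ip{g^c(y)}{p}=\nu+\mu B_p,\qquad
 B_p=1+u_p+\varphi(\pi_p),\qquad u_p=\ip{p}{(\Sigma+\kappa I)^{-1}p}.
 \label{eq:stationary}
\end{equation}
We claim that
\begin{equation}
 \sum_p\pi_pB_p\le m+2,\qquad
 \sqrt{\ip{p}{\Sigma^+p}}\le B_p\le\frac{m/\kappa+3}{\sqrt{\pi_p}} .
 \label{eq:bonus}
\end{equation}
The first bound follows from $\sum_p\pi_pu_p=\operatorname{tr}(\Sigma(\Sigma+\kappa I)^{-1})\le m$ and $w\varphi(w)\le1/N$. The upper bound on $B_p$ follows from $u_p\le m/\kappa$. For the lower bound, suppose first that $\pi_p\le N^{-2}$. Since $\Sigma\succeq\pi_ppp^\top$, we have $\sqrt{\ip{p}{\Sigma^+p}}\le\pi_p^{-1/2}\le\varphi(\pi_p)$. Suppose instead that $\pi_p>N^{-2}$. The vector $p$ lies in the range of $\Sigma$, and $1/s-1/(s+\kappa)\le\kappa/s^2$ for each positive eigenvalue $s$. Hence~\eqref{eq:stewart} gives
\[
 \ip{p}{\Sigma^+p}-u_p\le\kappa\norm{\Sigma^+p}^2\le\kappa\chi^2N^4=1 .
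\]
Thus $\sqrt{\ip{p}{\Sigma^+p}}\le\sqrt{1+u_p}\le B_p$, which proves~\eqref{eq:bonus}.

Now let $\theta\in\Theta$ satisfy the hypothesis, and put $v=g^\theta(y)-g^c(y)$, so $\norm{\Sigma^{1/2}v}\le\mu$. Cauchy--Schwarz, \eqref{eq:seminorm}, and~\eqref{eq:bonus} give $|\ip{v}{y}|\le\mu$ and $|\ip{v}{p}|\le\mu B_p$. By~\eqref{eq:stationary},
\[
 s_p:=\ip{g^\theta(y)}{p}-\nu=\mu B_p+\ip{v}{p}\in[0,2\mu B_p].
\]
It follows that
\[
 \gap_\theta(y)=\sum_p\pi_ps_p-\min_ps_p\le\mu(m+2)+\mu\le3m\mu .
\]
For the distance, let $r=\norm{y-y^\theta}$ and take $\pi'$ from~\eqref{eq:hoffman} with $z=y^\theta$. The positive part of $\pi_p-\pi_p'$ is at most $\sqrt{\pi_p|\pi_p-\pi'_p|}$. Using~\eqref{eq:monotone} and~\eqref{eq:bonus},
\[
 \lambda r^2\le\sum_ps_p(\pi_p-\pi_p')
 \le2\mu\Bigl(\frac m\kappa+3\Bigr)\sum_p\sqrt{|\pi_p-\pi_p'|}
 \le\mu C_{\cP}\sqrt r .
\]
Both terms of $\cL_\theta(y)$ are therefore at most $\mu$.
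\end{proof}

\section{Bandit Learning and Convergence}
\label{sec:algorithm}

To follow the schedule of Theorem~\ref{thm:schedule}, the players need distinct ranks. To use Theorem~\ref{thm:path}, they need a common estimate of the game, although their observations differ. Proposition~\ref{prop:signal} provides both, because it lets them compute the OR of private bits.

\subsection{Estimation and Learning Algorithms}

\paragraph{Exact feedback.}
Fix $a\not\subseteq b$. In round $1$, everyone plays $a$ and records its cost. After that, an OR takes one round: holders of a $1$ play $b$, and the others play $a$. The former already know the answer. By Proposition~\ref{prop:signal}, the latter pay less than the recorded cost exactly when somebody holds a $1$. Algorithm~\ref{alg:exact} uses this test to assign ranks.

\begin{algorithm}[ht]
\caption{Learning from exact total costs (one player)}
\label{alg:exact}
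\begin{algorithmic}[1]
\STATE Play $a$ and record the cost. Start with an empty private string, and a list containing only the empty string.
\WHILE{the list has fewer than $n$ entries}
\STATE Append a fresh fair bit to the private string.
\STATE For each listed string $s$, use two ORs to learn whether anyone holds $s0$ and whether anyone holds $s1$.
\STATE Replace the list by the strings found, in lexicographic order.
\ENDWHILE
\STATE Take the position of the private string in the list as a rank. Play the schedule of Theorem~\ref{thm:schedule} in the role given by that rank.
\STATE Choose a nonnegative, strictly increasing table $\theta$ that agrees with the costs observed along the schedule. Play marginal $y^\theta$ in every later round.
\end{algorithmic}
\end{algorithm}

\paragraph{Noisy feedback.}
Here a signal must be a small change of probability, repeated over many rounds. The players use such signals to adopt the estimate of one among them. Appendix~\ref{app:estimate} describes the procedure and proves the following lemma.

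\begin{lemma}[Common estimator]
\label{lem:estimate}
Suppose all players hold the same distribution $\pi$ and parameters $0<\eta\le\eps\le1$ and $0<\alpha'<1/2$. There is a procedure $\textsc{Estimate}(\pi,\eps,\eta,\alpha')$ of predetermined length
\[
 O\Bigl(\Bigl[\frac m{\eta^2}+\frac{m^2(n+m)^2}{\delta^2\eps^2}\log\frac m\eta\Bigr]\log\frac{nm}{\eta\alpha'}\Bigr)
\]
with the following properties.
\begin{enumerate}
\item[(i)] In each of its rounds, $\Expl(x^t)\le\gap_c(y(\pi))+\eps$ and $\max_i\norm{x_i^t-y(\pi)}\le\eps$.
\item[(ii)] With conditional probability at least $1-\alpha'$ given the past, all players return the same vector $\widehat z$, and $\norm{\widehat z-A_\pi c}\le\eta$.
\end{enumerate}
\end{lemma}

The players maintain a confidence set $K\subseteq\Theta$. Define the certified error of a marginal and the width of a distribution by
\[
 \Gamma_K(y)=\sup_{\theta\in K}\cL_\theta(y),\qquad
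 w_K(\pi)=\max_{\theta,\theta'\in K}\norm{A_\pi(\theta-\theta')}.
\]
Fix a failure probability $\alpha$. For $k\ge0$, let $\eps_k=2^{-k}$, and let $M_k$ be the least positive integer $M$ with
\begin{equation}
 2^M>(1+16M^2/\eps_k^2)^{nm}.
 \label{eq:calls}
\end{equation}
Set $\eta_k=\eps_k/(4\sqrt{M_k})$ and $\alpha_k=\alpha\eps_k/(2M_k)$. Algorithm~\ref{alg:noisy} samples distributions with small certified error and large width until none is left. It does not compute the path of Theorem~\ref{thm:path}, which depends on $c$ and appears only in the analysis. A player whose set $K$ becomes empty plays a fixed action thereafter.

\begin{algorithm}[ht]
\caption{Learning from noisy total costs (one player)}
\label{alg:noisy}
\begin{algorithmic}[1]
\STATE Set $K=\Theta$.
\FOR{stage $k=0,1,2,\dots$}
\WHILE{some $\pi$ has $\Gamma_K(y(\pi))\le2\eps_k$ and $w_K(\pi)>\eps_k/2$}
\STATE Select such a $\pi$ by the common rule, and obtain $\widehat z$ from $\textsc{Estimate}(\pi,\eps_k,\eta_k,\alpha_k)$.
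\STATE Replace $K$ by $\{\theta\in K:\norm{A_\pi\theta-\widehat z}\le\eta_k\}$.
\ENDWHILE
\STATE For one round, play a minimizer of $\Gamma_K$ selected by the common rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Last-Iterate Convergence}
\label{sec:convergence}

\begin{theorem}[Finite-time convergence under exact feedback]
\label{thm:exact}
Let $T_\star=4nm\log_2(nm)$. When every player runs Algorithm~\ref{alg:exact}, there is a random time $\tau$ such that $x^t=x^\star$ for all $t>\tau$, and
\[
 \Prob(\tau\ge t)\le2^{-(t-T_\star)/(2n)}\quad(t\ge1),\qquad\Exp[\tau]\le T_\star+3n .
\]
In particular, for every $t\ge1$,
\[
 \Exp\bigl[\norm{x^t-x^\star}^2\bigr]\le nm\,2^{-(t-T_\star)/(2n)},\qquad
 \Exp[\Expl(x^t)]\le m\cmax\,2^{-(t-T_\star)/(2n)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. A player who sees resource costs can add them up, so the theorem also holds under the semi-bandit feedback of \citet{michou}.

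\begin{remark}[Computation]
\label{rem:computation}
Given an affine basis of $\cP$, the schedule can be computed in time polynomial in $n$ and $m$ (Appendix~\ref{app:exact}). The last line of Algorithm~\ref{alg:exact} solves a strongly convex program exactly. If bounds $[\delta,\Delta]$ on the increments are known, a projection oracle is enough for geometric convergence. A player finds a consistent table $\theta$ with these bounds by linear programming. She then takes one projected gradient step on $\Psi_\theta$ per round, with stepsize $1/((n-1)\Delta)$. From any starting marginal, each step multiplies her distance to $y^\star$ by at most $1-\delta/\Delta$.
\end{remark}

\begin{theorem}[Anytime convergence under noisy feedback]
\label{thm:noisy}
There is an absolute constant $C$ with the following property. Let $0<\alpha<1/2$ and
\[
 \rho_t=\frac{C(n+m)}{\delta}\sqrt{\frac{nm^3\log^3(nmt/\alpha)}{t}} .
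\]
When every player runs Algorithm~\ref{alg:noisy}, with probability at least $1-\alpha$, all rounds $t\ge1$ satisfy
\[
 \Expl(x^t)\le7m\rho_t,\qquad
 \max_i\norm{x_i^t-y^\star}\le\rho_t+\min\Bigl\{\Bigl(\frac{2C_{\cP}\rho_t}{\lambda}\Bigr)^{2/3},\Bigl(\frac{6m\rho_t}{\lambda}\Bigr)^{1/2}\Bigr\}.
\]
\end{theorem}

Appendix~\ref{app:noisy} contains the proof. Its main step shows that the certified part of the path cannot end at a point of small width, since Theorem~\ref{thm:path} would then certify a neighborhood of that point. The resulting rates are $\widetilde O(t^{-1/2})$ for exploitability, independently of $|\cP|$, and $\widetilde O(t^{-2/3})$ for squared distance.

Both theorems are essentially tight, already on parallel links. The following bounds hold for all algorithms of the stated kind and are proved in Appendix~\ref{app:lower}.

\begin{proposition}[Lower bounds]
\label{prop:lower}
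Under exact feedback:
\begin{enumerate}
\item[(i)] For all $n,m\ge2$ and every algorithm, there is a game on $m$ parallel links in which, almost surely, $x^t\ne x^\star$ for all $t\le nm$. This holds even with identifiers, shared randomness, and observed actions.
\item[(ii)] There are two games with two players and two links such that, for every algorithm run by identical players with independent coins and every $t$, one of the games has $\Exp[\norm{x^t-x^\star}^2]=\Omega(2^{-t})$.
\end{enumerate}
Under independent standard Gaussian noise, with $n=2$ and $\delta=1/9$, and even if the players pool all actions and observations:
\begin{enumerate}
\item[(iii)] For every algorithm and every $t$, some game on three links has $\Expl(x^t)>1/(1800\sqrt t)$ with probability at least $2/5$.
\item[(iv)] Let $r_t=o(t^{-1/3})$ be a positive sequence. No algorithm ensures, in every game on two links, that $\Prob(\norm{x^t-x^\star}\le r_t\text{ for all }t)\ge3/4$.
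\end{enumerate}
\end{proposition}

\subsection{External Regret}

Let $d_{i,e}^t=c_e(1+\sum_{j\ne i}p_{j,e}^t)$. The pseudo-regret and the realized regret of player $i$ are
\[
 R_i(T)=\max_{u\in\cX}\sum_{t=1}^T\ip{g_i(x^t)}{x_i^t-u},\qquad
 R_i^{\rm real}(T)=\max_{u\in\cX}\sum_{t=1}^T\ip{d_i^t}{p_i^t-u}.
\]
Finite-time convergence also improves the $O(T^{2/3})$ self-play bound of \citet[Corollary~4.3]{michou}.

\begin{corollary}
\label{cor:regret}
In the setting of Theorem~\ref{thm:exact}, for all $i$ and $T$,
\[
 \Exp|R_i(T)|\le m\cmax(T_\star+3n),\qquad
 \Exp|R_i^{\rm real}(T)|\le m\cmax\bigl(T_\star+3n+2\sqrt T\bigr).
\]
\end{corollary}
See Appendix~\ref{app:exact} for the proof.

\section{Discussion and Limitations}

Total costs suffice to learn the symmetric equilibrium at the best possible rates, up to logarithmic factors. With exact observations, polynomial decay is avoidable altogether. With noise, the two error measures separate. The exponent $2/3$ for squared distance is a statistical barrier, whereas the exponent $1/3$ for exploitability can be raised to $1/2$.

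Our algorithms coordinate more closely than gradient dynamics do. They rely on a common starting round and common resource labels, and we prove nothing about opponents who deviate. Algorithm~\ref{alg:noisy} is efficient in rounds, but its search for $\pi$ is nonconvex and we do not claim a polynomial-time implementation. Its guarantee holds with a prescribed probability $1-\alpha$, and it does not recover from a failed agreement. Finally, the constant $C_{\cP}$ in the sharper distance bound is not polynomial in $m$ in general. It does not affect exploitability or any result under exact feedback.

\appendix

\section{Convergence and Regret under Exact Feedback}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Every OR is computed correctly. After each pass of the loop, all players therefore hold the same list, which consists of the distinct private strings. The loop ends exactly when all $n$ strings differ, so the ranks form a permutation of $[n]$.

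Let $\tau$ be the last round of the schedule. Each player can choose a consistent table $\theta$, since $c$ is one. By Theorem~\ref{thm:schedule}, $\theta$ and $c$ give the same costs at every pure profile. They thus have the same symmetric mixed equilibria, and $y^\theta=y^\star$. Hence $x^t=x^\star$ for $t>\tau$.

Let $J$ be the number of passes. A union bound over pairs of players gives $\Prob(J>j)\le\binom n22^{-j}$ for integers $j\ge0$. Consequently, $\Prob(J\ge z)\le n^22^{-z}$ for every real $z$. A pass takes fewer than $2n$ rounds, so $\tau\le1+2nJ+T_0$, where $T_0=nm(3+\log_2(nm))$. This gives
\[
 \Prob(\tau\ge t)\le n^22^{-(t-1-T_0)/(2n)}=2^{-(t-1-T_0-4n\log_2n)/(2n)} .
\]
As $m\ge2$, we have $4n\log_2n\le2nm(\log_2(nm)-1)$. Using also $\log_2(nm)\ge2$,
\[
 1+T_0+4n\log_2n\le1+nm+3nm\log_2(nm)\le T_\star .
\]
This proves the tail bound. Summing it gives $\Exp[\tau]\le T_\star+2n/\ln2\le T_\star+3n$. The remaining claims follow because $\norm{x-x^\star}^2\le nm$ and $\Expl(x)\le m\cmax$ for every profile $x$.
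\end{proof}

\paragraph{Computing the schedule.}
We adapt the basis construction of \citet{tzeng}. Let $\psi(q_1,\dots,q_r)_{e,\ell}=\indic{\sum_jq_{j,e}=\ell}$ for $0\le\ell<n$. Appending an action $q$ acts by
\[
 \psi_{e,\ell}\longmapsto(1-q_e)\psi_{e,\ell}+q_e\psi_{e,\ell-1},\qquad\psi_{e,-1}=0 .
\]
This map is linear in $\psi$ and affine in $q$. Suppose we have at most $nm$ sequences of length $r$ whose vectors span those of all such sequences. Append each of the at most $m+1$ basis actions to each sequence, and retain a maximal independent subfamily. The result is a spanning family for length $r+1$. Finally, the $(e,k+\ell)$ coordinate of $\phi(p,\dots,p,q_1,\dots,q_{n-k})$ is $p_e\psi(q_1,\dots,q_{n-k})_{e,\ell}$, and its coordinates with load below $k$ vanish. This expression is bilinear in $p$ and $\psi$. We thus obtain at most $(m+1)nm$ generators spanning each $W_k$, and Gaussian elimination gives the basis used in Theorem~\ref{thm:schedule}.

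\begin{proof}[Proof of Corollary~\ref{cor:regret}]
For $t>\tau$, the summand of $R_i(T)$ is nonpositive for every $u$ and zero for $u=y^\star$. Every summand has absolute value at most $m\cmax$. Hence $|R_i(T)|\le m\cmax\tau$. As in \citet[Appendix~C]{michou},
\[
 |R_i^{\rm real}(T)-R_i(T)|\le\Bigl|\sum_{t\le T}\bigl(\ip{d_i^t}{p_i^t}-\ip{g_i(x^t)}{x_i^t}\bigr)\Bigr|
 +\sum_e\Bigl|\sum_{t\le T}\bigl(d_{i,e}^t-g_{i,e}(x^t)\bigr)\Bigr| .
\]
The sums over $t$ are martingales, with increments bounded by $m\cmax$ and $\cmax$, respectively. Bounding first moments by second moments shows that the right side has expectation at most $2m\cmax\sqrt T$.
\end{proof}

\section{The Common Estimator}
\label{app:estimate}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
We use the standard median-of-means estimator. Suppose each term of an adapted sequence has conditional mean $z$ and conditional second moment at most $V$. By Chebyshev's inequality, the average of $\lceil4V/\zeta^2\rceil$ consecutive terms misses $z$ by more than $\zeta$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the median of $\lceil8\ln(1/\gamma)\rceil$ successive averages does so with probability at most $\gamma$. Write $y=y(\pi)$, and note that $Y_i^t$ has second moment at most $2$ given $\mathcal F_t$ and the actions.

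\emph{Private estimates.} Everyone plays $\pi$. The vector $(\Sigma_\pi^{1/2})^+p_i^tY_i^t$ has conditional mean
\[
 (\Sigma_\pi^{1/2})^+\Sigma_\pi g^c(y)=A_\pi c .
\]
Each coordinate has second moment at most $2$, because $(\Sigma_\pi^{1/2})^+\Sigma_\pi(\Sigma_\pi^{1/2})^+$ is an orthogonal projection. By~\eqref{eq:seminorm}, the coordinates of $A_\pi c$ lie in $[-1,1]$. Each player estimates them to accuracy $\zeta=\eta/(2\sqrt m)$, clips the estimates to $[-1,1]$, and rounds them to a fixed grid of mesh $\zeta$. This takes $O(m\eta^{-2}\log(1/\gamma))$ rounds. If her estimates succeed, she holds a vector within $\eta$ of $A_\pi c$, encoded by a string of a fixed length $\ell_0=O(m\log(m/\eta))$.

\emph{Computing an OR.} By Carath\'eodory's theorem, the players can select a common distribution $\sigma$ with marginal $y$ and an action $a$ with $\sigma_a\ge1/(m+1)$. They select $b$ by~\eqref{eq:nontrivial} and set $\beta=\eps/(2(n+m))\le\sigma_a$. An OR uses two blocks of rounds. In the first, everyone plays $\sigma$. In the second, holders of a $1$ move probability $\beta$ from $a$ to $b$, and the others keep playing $\sigma$.

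For a holder of a $0$, the statistic $\indic{p_i^t=a}Y_i^t/\sigma_a$ has conditional mean $\ip{g_i(x^t)}{a}$ and second moment at most $2(m+1)$. If all bits are $0$, this mean is the same in both blocks. Otherwise it drops by at least $\beta\delta$, by Proposition~\ref{prop:signal}. She estimates both means to accuracy $\beta\delta/5$ and reports $1$ if the estimated drop exceeds $\beta\delta/2$. Her answer is correct whenever both estimates succeed. Holders of a $1$ report $1$. An OR takes $O(m(n+m)^2(\delta\eps)^{-2}\log(1/\gamma))$ rounds.

\emph{Agreement.} All players start active. For $j=1,\dots,\ell_0$, they compute whether some active player has $1$ in position $j$ of her string. The answer becomes the $j$th output bit, and active players whose own bit differs become inactive. If all ORs are correct, everyone outputs the lexicographically largest private string. They return the vector it encodes.

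At most $nm+2n\ell_0$ means are estimated. Taking $\gamma=\alpha'/(nm+2n\ell_0)$ proves (ii) and the bound on the length. For (i), every played marginal is $y$ or $y+\beta(b-a)$, and $\beta\sqrt m\le\eps$. During an OR, the law of the action profile is within total variation $n\beta$ of $\sigma^{\otimes n}$. Costs lie in $[0,1]$, so a player's expected cost and the cost of each deviation change by at most $n\beta$. Exploitability therefore exceeds $\gap_c(y)$ by at most $2n\beta\le\eps$.
\end{proof}

\section{Convergence under Noisy Feedback}
\label{app:noisy}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Say that a call to \textsc{Estimate} succeeds if the event of Lemma~\ref{lem:estimate}(ii) occurs. As long as all calls succeed, the players hold the same set $K$, and $c\in K$. The functions $\cL_\theta$, $\theta\in\Theta$, have a common Lipschitz constant on $\cX$, so $\Gamma_K$ is continuous and attains its minimum.

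\emph{Number of calls.} Fix a stage and drop the index $k$. Suppose that, before any failure, it completes $M$ successful calls, with matrices $A_1,\dots,A_M$. By the width condition, there is a difference $v_j$ of two tables that lie in $K$ just before call $j$ such that
\[
 \norm{A_jv_j}>\eps/2,\qquad\norm{A_lv_j}\le2\eta\quad(l<j),\qquad\norm{v_j}^2\le n .
\]
Let $V_j=(\eta^2/n)I+\sum_{l\le j}A_l^\top A_l$, a matrix of order $nm$. Then
\[
 v_j^\top V_{j-1}v_j\le4M\eta^2=\eps^2/4<\norm{A_jv_j}^2 .
\]
Thus $V_{j-1}^{-1/2}V_jV_{j-1}^{-1/2}\succeq I$ has an eigenvalue of at least $2$, and $\det V_j\ge2\det V_{j-1}$. On the other hand, the coefficients of the linear form $\theta\mapsto\ip{g^\theta(y)}{p}$ lie in $[0,1]$ and sum to $|p|\le m$. By~\eqref{eq:seminorm}, $\operatorname{tr}(A_l^\top A_l)\le m$. The arithmetic--geometric mean inequality now gives
\[
 2^M\le\frac{\det V_M}{\det V_0}\le\Bigl(1+\frac M{\eta^2}\Bigr)^{nm}=\Bigl(1+\frac{16M^2}{\eps^2}\Bigr)^{nm},
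\]
contradicting~\eqref{eq:calls}.

The first failure, if there is one, must therefore be among the first $M_k$ calls of some stage $k$. Its probability is at most $\sum_kM_k\alpha_k=\alpha$. From now on we assume that no call fails. In particular, stage $k$ ends after fewer than $M_k$ calls.

\emph{Progress.} Let $y^\mu=y(\pi^\mu)$ be the path of Theorem~\ref{thm:path}. Since $c\in K$, that theorem gives
\begin{equation}
 w_K(\pi^\mu)\le\mu\quad\Longrightarrow\quad\Gamma_K(y^\mu)\le\mu .
 \label{eq:certify}
\end{equation}
We show by induction that $\Gamma_K(y^{\eps_k})\le\eps_k$ at the start of stage $k$. For $k=0$, all total costs lie in $[0,1]$, so $w_\Theta\le1$ by~\eqref{eq:seminorm}, and~\eqref{eq:certify} applies.

Assume the claim for $k$, and let $K$ be the set at the end of stage $k$. The function $f(\mu)=\Gamma_K(y^\mu)$ is continuous on $[\eps_k/2,\eps_k]$. Since $K$ only shrinks, $f(\eps_k)\le\eps_k$. Suppose $f(\mu)\le2\eps_k$ at some point of this interval. The loop has ended, so $w_K(\pi^\mu)\le\eps_k/2\le\mu$, and~\eqref{eq:certify} gives $f(\mu)\le\mu\le\eps_k$. Hence $f$ takes no value in $(\eps_k,2\eps_k]$. By the intermediate value theorem, $f\le\eps_k$ on the whole interval. The same implication at the left endpoint gives $f(\eps_k/2)\le\eps_k/2$, which completes the induction.

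\emph{Error within a stage.} Every call in stage $k$ is made at a marginal $y$ with $\Gamma_K(y)\le2\eps_k$. By the preceding step, the marginal played in the last round of the stage satisfies this bound too. As $c\in K$, we have $\cL_c(y)\le2\eps_k$. Lemma~\ref{lem:estimate}(i) and~\eqref{eq:monotone} then show that every round $t$ of stage $k$ satisfies
\[
 \Expl(x^t)\le(6m+1)\eps_k,\qquad
 \norm{x_i^t-y^\star}\le\eps_k+\min\Bigl\{\Bigl(\frac{2C_{\cP}\eps_k}{\lambda}\Bigr)^{2/3},\Bigl(\frac{6m\eps_k}{\lambda}\Bigr)^{1/2}\Bigr\}.
\]

\emph{Elapsed time.} It remains to prove $\eps_k\le\rho_t$. Put $\Lambda_k=\log(nm/(\alpha\eps_k))$ and $Q=nm^3(n+m)^2/\delta^2$. From~\eqref{eq:calls}, $M_k=O(nm\Lambda_k)$, and hence $\log(nm/(\eta_k\alpha_k))=O(\Lambda_k)$. Since $\delta\le1$, one call takes $O(m^2(n+m)^2\Lambda_k^2/(\delta\eps_k)^2)$ rounds. Stage $k$ therefore takes $O(Q\Lambda_k^3/\eps_k^2)$ rounds. These bounds grow geometrically, so each round $t$ of stage $k$ satisfies $t=O(Q\Lambda_k^3/\eps_k^2)$. If $\eps_k\le t^{-1/2}$, the claim is immediate. Otherwise $\Lambda_k\le\log(nmt/\alpha)$, and rearranging gives $\eps_k\le\rho_t$ for a large enough absolute constant $C$.
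\end{proof}

\section{Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(i)]
We use a perturbation argument in the spirit of \citet[Theorem~4]{fearnley}. Consider the open cube $\mathcal O$ of tables with $|c_e(\ell)-\ell|<1/(2m)$, all of which are strictly increasing. For $c\in\mathcal O$, the equilibrium has full support. Indeed, an unused link would cost less than $1+1/(2m)$, whereas a link of probability at least $1/m$ costs more than that. Thus all links have equal expected cost at $y^c$. Changing one entry $c_e(\ell)$ changes $g_e^c(y^c)$ and no other coordinate of the cost vector at that marginal. It follows that $c\mapsto y^c$ is injective on every coordinate line in $\mathcal O$.

Fix $t\le nm$, all random seeds, and one of the finitely many action histories of rounds $1,\dots,t-1$. Along this history, player $1$ sees at most $nm-1$ entries of $c$. Her next marginal is a measurable function of those entries. On each line in the direction of an unseen entry, this function is constant, so it equals $y^c$ at no more than one point. By Fubini's theorem, it equals $y^c$ only on a null set of tables. Take the union over histories and over $t\le nm$, and integrate over the seeds. For almost every $c\in\mathcal O$, we get $x_1^t\ne y^c$ for all $t\le nm$ almost surely.
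\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(ii)]
Let $(c_A(1),c_A(2))=(1,3)$, and let $(c_B(1),c_B(2))$ be $(1,3)$ or $(2,3)$. Then $y_B^\star$ is $1/2$ or $1/3$, respectively. For $s\in\{A,B\}^{t-1}$, let $P(s)$ be the probability that a player chooses the sequence $s$ when every observed cost is $3$. In both games, the players make identical choices before round $t$ with probability $\sum_sP(s)^2\ge2^{-(t-1)}$. On this event, $x^t$ has the same law in both games. Every value of $x_{1,B}^t$ is at distance at least $1/12$ from one of the two targets, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(iii)]
Let $\eps=1/(2\sqrt t)$. For $s\in\{\eps,-\eps\}$, define
\[
 9c_A(\ell)=\ell,\qquad9c_B(\ell)=\ell+\tfrac12+s,\qquad9c_C(\ell)=\ell+\tfrac12-s .
\]
We claim that no profile $x$ has $\Expl(x)\le\eps/900$ in both games. Suppose one does, and write $G=9g(x)$. Then, in both games,
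\begin{equation}
 x_{i,e}(G_{i,e}-G_{i,f})\le\eps/100\qquad\text{for all players $i$ and links $e,f$.}
 \label{eq:pair}
\end{equation}
If $x_{i,B},x_{i,C}<1/10$ for both players, then in game $-\eps$ we have $x_{1,A}(G_{1,A}-G_{1,B})>0.8\cdot0.2$, contrary to~\eqref{eq:pair}. By symmetry, we may thus assume $x_{2,B}\ge1/10$.

In game $+\eps$, inequality~\eqref{eq:pair} gives
\[
 G_{2,B}-G_{2,C}=x_{1,B}-x_{1,C}+2\eps\le\eps/10,
\]
so $x_{1,C}\ge\eps$. In game $-\eps$, it then gives
\[
 G_{1,C}-G_{1,A}=x_{2,C}+\tfrac12+\eps-x_{2,A}\le1/100,
\]
so $x_{2,A}\ge0.49$. Player $2$ therefore uses both $A$ and $B$ with probability at least $1/10$. By~\eqref{eq:pair}, $|G_{2,B}-G_{2,A}|\le\eps/10$ in both games. But $G_{2,B}-G_{2,A}$ changes by $2\eps$ between the games, which proves the claim.

Given the actions, each of the at most $2t$ observations has means that differ by at most $2\eps/9$ between the games. By the chain rule, the relative entropy between the two laws of the history is at most $t(2\eps/9)^2=1/81$. Pinsker's inequality bounds their total variation distance by $0.08$. The probabilities of $\{\Expl(x^t)\le\eps/900\}$ in the two games thus sum to at most $1.08$, and one of them is less than $3/5$.
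\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(iv)]
For $u\in[0,1/2]$, let $c_A(\ell)=\ell/8$ and $c_B(\ell)=(\ell+1-2u)/8$. Then $g_B^c(y)-g_A^c(y)=(y_B-u)/4$, so $y_B^\star=u$. Suppose an algorithm has the stated guarantee. For large $T$, compare the games with parameters $0$ and $u=3r_T$. The event
\[
 E=\{x_{i,B}^t\le r_t\text{ for both players and all }t\le T\}
\]
has probability at least $3/4$ in the first game and at most $1/4$ in the second.

Stop play as soon as a marginal violates one of these inequalities, before the actions of that round are drawn, or else after round $T$. The stopped history determines $E$. Only observations on $B$ distinguish the games, and their means differ by $u/4$. The expected number of such observations before stopping is at most $2\sum_{t\le T}r_t$. The relative entropy between the stopped laws is therefore at most
\[
 \frac{u^2}{16}\sum_{t\le T}r_t=o(T^{-2/3})\cdot o(T^{2/3})\longrightarrow0 .
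\]
By Pinsker's inequality, the two probabilities of $E$ cannot differ by $1/2$ for large $T$, a contradiction.
\end{proof}

\end{document}
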